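# On Design-Adaptive Combination of Local Constant Regression with Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local constant regression is stable on sparse designs, but its bias depends on the design density. Mun and Kim (2006) cancelled the leading bias by combining five local constant estimators with fixed weights, which requires a smooth density. We show that fixed weights can remove the design bias without such smoothness. In every dimension, one convex mixture of zero-bandwidth local constant estimators reproduces linear functions exactly on all locally finite designs in $\mathbb R^d$ with bounded gaps. A signed mixture of norm $1+O(\rho^2/r^2)$ reproduces polynomials of any given degree whenever the gaps are at most $\rho$ in a window of radius $r\ge C\rho$. Consequently, finite fixed combinations of Nadaraya–Watson estimators attain the asymptotic linear minimax risk, constant included. This holds at the centre of a cube, for Taylor classes of any order $\beta>1$ and measurable densities between two positive bounds, and the combination is convex when $\beta\le2$. For $\beta=2$, convex combinations with symmetric kernels supported in the cube attain this risk if $d\le7$ and miss the optimal rate if $d\ge9$.

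*Keywords*: Convex combination; Design bias; Martingale; Minimax efficiency; Sparse design.

## 1. Introduction

Local polynomial regression is design-adaptive because it reproduces polynomials, so that its leading bias involves no derivative of the design density $f$. Fan (1992) showed that the local linear smoother is asymptotically minimax among linear smoothers, whereas the Nadaraya–Watson estimator has efficiency zero. The price is the inversion of a design matrix, which can be nearly singular where the data are sparse. A local constant fit is an average of responses and has no such difficulty.

One way to seek both advantages is to combine low-order fits with coefficients chosen in advance. Choi and Hall (1998) obtained bias of order $h^4$ from three local linear fits with bandwidth $h$, and Mun and Kim (2006) obtained it from five local constant fits. Purely random forests are combinations of the same kind. The known arguments for these methods expand $f$. For Mondrian forests, Mourtada, Gaïffas and Scornet (2020) reach smoothness two with a Lipschitz density. The debiased forests of Cattaneo, Klusowski and Underwood (2025) reach the rate for smoothness $\min(\beta,\beta_f+1)$, where $\beta$ and $\beta_f$ are the smoothness of the regression function and of $f$.

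Other remedies let the design determine a correction, by reweighting the observations (Hall, Wolff and Yao, 1999) or moving them (Choi, Hall and Rousson, 2000). One can also integrate an undersmoothed fit against a wider kernel, in the manner of Gasser and Müller (1984); see also Jones, Davies and Park (1994). This last device has fixed weights, but we shall see that with symmetric kernels and convex weights it fails in high dimension.

In this paper we show that design adaptation needs neither a matrix inverse nor data-dependent coefficients. The key is a random ordering of $\mathbb R^d$ under which the first point of every locally finite set with bounded gaps has mean exactly equal to the target point. To our knowledge, no such ordering was known for $d\ge2$. It leads to exact reproduction of polynomials by nearly convex mixtures, and then to full linear minimax efficiency at an interior point when $f$ is only bounded above and below.

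Section 2 describes the construction. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

## 2. Basic Concepts and Approaches

Let $k\ge0$ be a Borel function on $\mathbb R^d$, into which the centre and bandwidth are absorbed. The local constant estimator with kernel $k$ is

$$\hat m_k=\frac{\sum_i k(X_i)Y_i}{\sum_i k(X_i)},\qquad 0/0=0 .$$

A *fixed combination* is $\sum_{j=1}^Jc_j\hat m_{k_j}$, where $\sum c_j=1$ and neither $c_j$ nor $k_j$ depends on the data. Its *norm* is $\sum|c_j|$, and it is *convex* if all $c_j\ge0$. On every design, however sparse, its absolute value is at most its norm times $\max|Y_i|$.

We also use zero-bandwidth limits. A *score* is a Borel function $s:\mathbb R^d\to[-\infty,\infty]$. The *selector* $\hat m_s$ averages the responses at the design points of least score. On finite designs it is the limit of $\hat m_k$ for $k=\exp(-\lambda\arctan s)$ as $\lambda\to\infty$.

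A *mixture* is $\int\hat m_{s_\omega}\,d\nu(\omega)$, where $s_\omega(u)$ is jointly measurable and $\nu$ is a signed measure of total mass one. Again, neither depends on the data. The norm $\|\nu\|$ is the total variation. We write $\nu[\phi]$ for the value of the mixture when $Y_i=\phi(X_i)$. A design $S$ is *$\rho$-dense in* a set $D$ if every point of $D$ is within distance $\rho$ of $S$. Balls $B(x,r)$ are closed.

When $d=1$, score each point by the time at which a Brownian motion started at $x$ first reaches it. If there are design points on both sides of $x$, the selected one has mean $x$. For $d\ge2$ Brownian motion misses points, and we replace it by the following step.

A *probe* at $y$ with radius $R$ draws $\xi$ uniformly from the unit ball and forms

$$\Gamma(u)=|v-\xi|^2+|\xi|^2+g(v),\qquad v=(u-y)/R. \tag{1}$$

Here $g\ge0$ is a penalty, which is zero until the proof of Theorem 3. The probe inspects $A=\{\Gamma<1\}\subset B(y,2R)$. If $A$ contains design points, the probe *succeeds* and stops at the one with least $\Gamma$. Otherwise it moves to $y+2R\xi$. In either case write the outcome as $y+RW$. For $g=0$, this is a random walk step that searches a ball around its own midpoint.

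**Lemma 1.** *For every locally finite design and every penalty $g\ge0$, $W$ is almost surely well defined and $EW=0$.*

Thus the pull towards nearby observations is cancelled exactly by the steps taken when nothing is found. The inspected sets and the steps do not depend on the design, so a sequence of probes defines a score.

Lemma 1 is related to the vector identity of Sibson (1980), whose natural neighbour weights also reproduce linear functions but are normalized by a design-dependent volume. Convex mixtures of selectors are random utility models in the sense of Block and Marschak (1960). Signed mixtures of orderings of a finite set were studied by Dogan and Yildiz (2023).

## 3. Estimators and Properties

Let $X_1,\dots,X_n$ be independent with density $f$ on $Q=[-1/2,1/2]^d$, and let $Y_i=m(X_i)+\varepsilon_i$. The errors are independent of each other and of the design, with mean zero and variance $\sigma^2>0$. Fix $0<a<1<b$, $L,H>0$ and $\beta>1$. Let $\mathcal P_p$ denote the polynomials of degree at most $p$, and in this model put $p=\lceil\beta\rceil-1$.

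The class $\mathcal F$ consists of all measurable densities with $a\le f\le b$ on $Q$. The Taylor class $\mathcal M$ consists of the Borel functions $m=P+e$, where $P\in\mathcal P_p$ has coefficients bounded by $H$ and $|e(u)|\le L|u|^\beta$. The risk of an estimator $T$ is

$$\mathcal R_n(T)=\sup_{f\in\mathcal F,\ m\in\mathcal M}E\{T-m(0)\}^2 .$$

The benchmark is the class of linear estimators $\sum w_iY_i$, whose weights may depend on the whole design. The next result is essentially known. We include its short proof for the present classes.

**Theorem 1.** (Linear benchmark, after Sacks and Ylvisaker (1978) and Fan (1992)) *There is $P^*\in\mathcal P_p$ such that the compactly supported Lipschitz kernel*

$$K(u)=\operatorname{sign}P^*(u)\,\{|P^*(u)|-|u|^\beta\}_+$$

*satisfies $\int KP=P(0)$ for all $P\in\mathcal P_p$, with $K\ge0$ if $\beta\le2$. Put $\kappa_1=\int|K(u)||u|^\beta du$, $\kappa_2=\int K^2$ and*

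$$h=\left(\frac{\sigma^2}{naL^2\kappa_1}\right)^{1/(2\beta+d)},\qquad \mathcal R_n^*=L^2\kappa_1^2h^{2\beta}+\frac{\sigma^2\kappa_2}{nah^d}. \tag{2}$$

*For large $n$, every linear estimator $T$ has $\mathcal R_n(T)\ge\mathcal R_n^*$.*

Our first two results concern deterministic designs and any target $x$. Take independent $\xi_j$, $j\in\mathbb Z$, and run the $j$th probe with radius $2^j$ at

$$y_j=x+\sum_{i<j}2^{i+1}\xi_i .$$

Let $\Gamma_j$ and $A_j$ belong to this probe. Set $s(x)=-\infty$. For $u\ne x$ set $s(u)=j+\Gamma_j(u)$, where $j$ is the least index with $u\in A_j$, and set $s(u)=\infty$ if there is none. This score has no tuning parameter.

**Theorem 2.** (Exact linear reproduction by a convex mixture)

*(a) Let $S$ be locally finite and $\rho$-dense in $\mathbb R^d$ for some $\rho<\infty$. Almost surely $s$ has a unique minimizer $Z$ on $S$, and*

$$EZ=x,\qquad E|Z-x|^2\le1024\,d\rho^2 .$$

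*(b) Suppose a random score has, on every locally finite set $S$ that is $\rho$-dense in $\mathbb R^d$, an almost surely unique minimizer $Z(S)$ with mean $x$. Then $\sup_SE|Z(S)-x|^2\ge d\rho^2/18$.*

If $\nabla m$ has Lipschitz constant $L$, the mixture in (a) therefore has conditional bias at most $512Ld\rho^2$, however steep $m$ is and however unevenly the points cluster.

For $d\ge2$, exactness cannot hold for all designs whose convex hull contains $x$. Indeed, take $x=0$ and coordinate vectors $e_1,e_2$. Exactness on $\{e_1,-e_1,e_2\}$ gives $e_2$ weight zero. In a convex mixture, adding a point never increases another point's weight, so $e_2$ has weight zero in $\{\pm e_1,\pm e_2\}$. The same holds for the other three points, which is impossible.

Nonnegative weights cannot reproduce $|u-x|^2$ unless $x$ is a design point. Accordingly, the estimator of Mun and Kim (2006) has negative coefficients when it is written in terms of its five fits. Very little negative mass is needed.

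**Theorem 3.** (Exact polynomial reproduction) *For all $d\ge1$ and $p\ge2$ there is $C=C(d,p)$ with the following property. If $r\ge C\rho>0$, there is a mixture $\nu$ with*

$$\|\nu\|\le1+C\rho^2/r^2$$

*such that, on every finite design that is $\rho$-dense in $B(x,r)$, all its selectors choose points of $B(x,r)$ and*

$$\nu[P]=P(x)\qquad\text{for all }P\in\mathcal P_p .$$

For $p=3$ this gives conditional bias $O(r^4)$ whenever $m$ has bounded fourth derivatives. A bounded number of well-spread observations in the window is enough, and the norm bound keeps the estimator stable on all other designs.

The order $\rho^2/r^2$ cannot be improved, even by design-dependent weights on $B(x,r)$. A $\rho$-dense design may have no point within $\rho/2$ of $x$. Then $\sum w_i=1$ and $\sum w_i|X_i-x|^2=0$ force $\sum|w_i|\ge1+\rho^2/(2r^2)$.

We now return to the regression model. We apply these mixtures to thinned samples and average over the target point with the kernel $K$. The result can be approximated by finitely many ordinary local constant estimators.

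**Theorem 4.** (Full efficiency) *For every $d\ge1$ and $\beta>1$ there are fixed combinations $\tilde m_n$ of at most $2n^6$ local constant estimators, with strictly positive kernels, such that*

$$\mathcal R_n(\tilde m_n)=\{1+o(1)\}\mathcal R_n^* .$$

*They depend only on $n$ and the constants of the model. Their norms are at most $\int|K|+o(1)$, and they are convex if $\beta\le2$.*

The kernels in Theorem 4 have unusual shapes, and in high dimension the usual shapes will not do. Call $k$ *symmetric* if it vanishes outside $Q$ and $k(t+v)=k(t-v)$ for all $v$ and some centre $t\in Q$. Let $\mathcal R_n^{\rm sym}$ be the infimum of the risk over fixed convex combinations with symmetric kernels. The number of terms, the centres, the bandwidths and the shapes are otherwise unrestricted.

**Theorem 5.** (Critical dimension for symmetric kernels) *Let $1<\beta\le2$ and $d_*=4\beta/(\beta-1)$. If $d<d_*$, then $\mathcal R_n^{\rm sym}=\{1+o(1)\}\mathcal R_n^*$. If $d\ge d_*$, then*

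$$\mathcal R_n^{\rm sym}=n^{-4\beta/\{d(\beta+1)\}+o(1)} .$$

*For $d>d_*$ this exceeds $\mathcal R_n^*$ by a power of $n$.*

For $\beta=2$ and $d\ge9$, symmetric kernels thus give the exponent $8/(3d)$, whereas general kernels give the optimal exponent $4/(d+4)$. The obstruction is a term of order $n^{-2/d}$, an order familiar from nearest neighbour matching (Abadie and Imbens, 2006). The proof of the lower bound also allows kernels drawn independently of the data. It therefore covers all purely random forests with rectangular cells under the convention $0/0=0$.

## 4. Concluding Remarks

A single Nadaraya–Watson estimator with a standard kernel is not design-adaptive. We have shown that fixed combinations of local constant estimators can be. In the model of Section 3 they are asymptotically as good as any linear smoother, at every smoothness $\beta>1$ and in every dimension, while their weights stay bounded on every design. Up to smoothness two they can be convex.

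The bound $2n^6$ comes from a crude discretization, and we do not claim that the resulting estimator is computationally competitive. The risk results concern an interior point and known model constants. Boundary points and data-driven tuning remain to be studied. At $d=d_*$, Theorem 5 determines the exponent but leaves open whether symmetric kernels are fully efficient.

## Appendix

The letters $c,C$ denote positive constants that depend only on the fixed parameters.

### A.1. Proof of Lemma 1

Let $G=\min\{1,\min_{u\in S}\Gamma(u)\}$, regarded as a function of $\xi\in\mathbb R^d$. Since $\Gamma\ge|v|^2/2$, only finitely many design points matter. Hence $1-G$ is Lipschitz, and it vanishes for $|\xi|\ge1$. Ties between design points, and the equality $\min\Gamma=1$, occur only on finitely many hyperplanes and spheres.

Off these null sets, $\nabla G=4\xi-2W$. On success this follows by differentiating (1), and on failure both sides vanish. The gradient of a compactly supported Lipschitz function integrates to zero. Therefore $EW=2E\xi=0$. ∎

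We also record a bound on failure. Suppose that $g\le g_0$ and that a design point lies within $\rho$ of $y+R\xi$. Then failure implies

$$|\xi|^2\ge1-z,\quad z=\rho^2/R^2+g_0,\qquad\text{and}\qquad \Pr(|\xi|^2\ge1-z)\le dz. \tag{3}$$

### A.2. Proof of Theorem 1

On $\mathcal P_p$ the functional $\int(|P|-|u|^\beta)_+^2du-2P(0)$ is finite, convex, differentiable and coercive. By symmetry it has an even minimizer $P^*$. The first-order condition is $\int KP=P(0)$. For $p=1$, $P^*$ is constant, and it is positive because $\int K=1$. Taking $P=P^*$ gives $K(0)=P^*(0)=\kappa_1+\kappa_2$.

For large $n$ the function $m_0(u)=Lh^\beta K(u/h)$ belongs to $\mathcal M$, and some $f\in\mathcal F$ equals $a$ on its support. Minimizing over the weights gives

$$\Big\{\sum w_im_0(X_i)-m_0(0)\Big\}^2+\sigma^2\sum w_i^2\ge\frac{\sigma^2m_0(0)^2}{\sigma^2+\sum m_0(X_i)^2}.$$

By (2), $E\sum m_0(X_i)^2=\sigma^2\kappa_2/\kappa_1$. Jensen's inequality bounds the risk below by $L^2h^{2\beta}\kappa_1(\kappa_1+\kappa_2)=\mathcal R_n^*$. ∎

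### A.3. Proof of Theorem 2

Take $x=0$.

(a) The case $0\in S$ is trivial, so assume $0\notin S$. We have $|y_j|\le2^{j+1}$ and $A_j\subset B(0,2^{j+2})$. Hence all probes below some deterministic index $j_0$ fail. Let $\tau$ be the first successful index, and let $l$ be the least integer with $4^l\ge8d\rho^2$. By (3), $\Pr(\tau\ge l+i)\le8^{-i}$ for $i\ge0$. Thus

$$E4^\tau\le2\cdot4^l\le64d\rho^2 .$$

The point $Z$ chosen by probe $\tau$ is almost surely the unique minimizer of $s$ on $S$.

Let $Z_j=y_j$ for $j\le\tau$ and $Z_j=Z$ for $j>\tau$. By Lemma 1, $(Z_j)_{j\ge j_0}$ is a martingale for the filtration $\sigma(\xi_i:i<j)$, with mean $Ey_{j_0}=0$. It is dominated by $2^{\tau+2}$. Hence $EZ=0$ and $E|Z|^2\le16E4^\tau\le1024d\rho^2$.

(b) We may assume that all second moments are finite. Add one point $z$ to an admissible set, and let $Z,Z'$ be the minimizers before and after. Since $Z'\in\{Z,z\}$,

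$$|Z-Z'|^2=|Z|^2-|Z'|^2-2z\cdot(Z-Z').$$

Both means are zero, so

$$E|Z|^2=E|Z'|^2+E|Z-Z'|^2. \tag{4}$$

There is a lattice $\Lambda$ whose covering radius is at most $3/2$ times its minimal distance (Rogers, 1950). Indeed, take a maximal lattice containing $\mathbb Z^d$ with minimal distance one, and let $\mu$ be its covering radius. Some $w\in\Lambda/3$ lies within $\mu/3$ of a deepest hole. If $\mu>3/2$, then $\operatorname{dist}(w,\Lambda)>1$, and $\Lambda\cup(\Lambda\pm w)$ contradicts maximality.

Scale $\Lambda$ to have covering radius $\rho$. Its $2^d$ cosets in $\Lambda/2$ are each $\rho$-dense, and distinct points of $\Lambda/2$ are at least $\rho/3$ apart. Order the cosets uniformly at random, independently of the score, and let $S_j$ be the union of the first $j$. By symmetry, $\Pr\{Z(S_j)\ne Z(S_{j-1})\}=1/j$.

Insert the points of the $j$th coset one at a time. The minimizer eventually equals $Z(S_j)$, so (4) and Fatou's lemma give

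$$E|Z(S_{j-1})|^2\ge E|Z(S_j)|^2+\rho^2/(9j).$$

Sum over $j$ and use $\sum_{j=2}^{2^d}1/j\ge d/2$. ∎

### A.4. Proof of Theorem 3

By translation and scaling, take $x=0$ and $r=1$. Write $B=B(0,1)$, and let $\mathcal S$ be the class of finite designs that are $\rho$-dense in $B$.

**Step 1: coefficients that a fixed mixture can absorb.** For Borel $A\subset B$, put $V_A(S)=1\{S\cap A=\emptyset\}$. Let $\mathcal A$ consist of the functions on $\mathcal S$ of the form $\int V_{A_\omega}d\mu(\omega)$, where the family $A_\omega$ is jointly measurable and $\mu$ is a finite signed measure. Let $\|\cdot\|_{\mathcal A}$ be the infimum of $\|\mu\|$ over all such representations.

This norm dominates the supremum norm. It is submultiplicative because $V_AV_{A'}=V_{A\cup A'}$, and $V_\emptyset=1$. Absolutely convergent series can be summed by taking disjoint unions of parameter spaces. Thus $\mathcal A$ is a Banach algebra.

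For a score $s$, let $s^A(u)=-2-|u|$ on $A$ and $s^A=\arctan s$ elsewhere. Then

$$\hat m_{s^A}-\hat m_{(s')^A}=V_A\,(\hat m_s-\hat m_{s'}), \tag{5}$$

because the two selectors on the left agree when $A$ meets the design. Integrating (5), we see that an element of $\mathcal A$ times a difference of two convex mixtures equals, on $\mathcal S$, a fixed signed integral of selectors. That integral has mass zero and total variation at most $2\|\mu\|$.

**Step 2: a finite search.** Choose a basis $\psi_\alpha$ of $\mathcal P_p$ such that $\psi_\alpha\ge0$ and $\sum_\alpha\psi_\alpha\le1/(4d)$ on $B(0,2)$. Small multiples of $1$ and of the polynomials $2^p+v^\alpha$, $1\le|\alpha|\le p$, will do. Give each probe its own penalty

$$g(v)=1\{|v|\le2\}\sum_\alpha\theta_\alpha\psi_\alpha(v),$$

with the $\theta_\alpha$ independent and uniform on $[0,1]$.

Put $R=2\sqrt d\,\rho$ and $M=\lfloor1/(4R)\rfloor-1$. Starting from $y_0=t$, where $|t|\le1/2$, run probes $j=0,\dots,M$ of radius $R$ with $y_{j+1}=y_j+2R\xi_j$. In the last probe set $\xi_M=0$. All centres and inspected sets lie in $B$. Give $u$ the score $j+\Gamma_j(u)$ for the least $j$ with $u\in A_j$, and the score $M+1+|u|$ if there is none. Call the resulting convex mixture $\nu_t$.

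Say that $\xi_j$ is *outer* if $|\xi_j|^2\ge1-1/(2d)$. By (3), this has probability at most $1/2$, and on $\mathcal S$ a probe can fail only if its $\xi_j$ is outer. In particular, the last probe always succeeds.

**Step 3: the moments belong to $\mathcal A$.** Consider one probe at a fixed $y$. With $G$ as in A.1,

$$G=\int_0^1V_{\{\Gamma<z\}}\,dz .$$

For fixed $\xi$, $G$ is a minimum of finitely many affine functions of $\theta$. Those coming from distinct points $|v|\le2$ have distinct nonzero gradients, since the $\psi_\alpha$ span $\mathcal P_p$. Hence, for almost every $\theta$, there are no relevant ties and

$$\partial G/\partial\theta_\alpha=\psi_\alpha(W)1\{\text{success}\}.$$

Integrating in $\theta_\alpha$ and adding the contribution of failure gives

$$E\psi_\alpha(W)=E\big[G|_{\theta_\alpha=1}-G|_{\theta_\alpha=0}\big]+E\big[\psi_\alpha(2\xi)V_A\big]. \tag{6}$$

This is an explicit representation, measurable in $y$, with total variation at most $3$. It also holds for the last probe.

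For $P\in\mathcal P_p$, telescoping along the search gives, on $\mathcal S$,

$$\nu_t[P]-P(t)=\sum_{j=0}^ME\big[V_{A_0\cup\dots\cup A_{j-1}}\,\Delta_j\big],$$

where $\Delta_j$ is the expectation of $P(y_j+RW_j)-P(y_j)$ over the $j$th probe.

For $j<M$, Lemma 1, applied conditionally on $\theta$, removes the term linear in $W_j$. The remaining polynomial in $W_j$ has coefficients $O(R^2)$, so (6) gives $\|\Delta_j\|_{\mathcal A}\le C_PR^2$. For the last probe it gives $\|\Delta_M\|_{\mathcal A}\le C_PR$. The $j$th expectation may be restricted to the event that $\xi_0,\dots,\xi_{j-1}$ are all outer. This event does not involve the design and has probability at most $2^{-j}$. Therefore

$$\|\nu_t[P]-P(t)\|_{\mathcal A}\le C_P(2R^2+R2^{-M})\le C_P'\rho^2. \tag{7}$$

If $P$ has degree one, only the last term remains, and

$$|\nu_t[P]-P(t)|\le C|\nabla P|\,e^{-c/\rho}\quad\text{on }\mathcal S. \tag{8}$$

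**Step 4: exact correction.** Choose points $t_0=0,t_1,\dots,t_D$ in $B(0,1/2)$ that are unisolvent for $\mathcal P_p$, with Lagrange basis $\ell_0,\dots,\ell_D$. By (7), $e_{ij}=\nu_{t_j}[\ell_i]-\delta_{ij}$ has norm $O(\rho^2)$ in $\mathcal A$. For small $\rho$, a Neumann series solves

$$\lambda_i+\sum_{j=1}^D(e_{ij}-e_{i0})\lambda_j=-e_{i0},\qquad i=1,\dots,D,$$

with $\lambda_j\in\mathcal A$ and $\|\lambda_j\|_{\mathcal A}=O(\rho^2)$. By Step 1,

$$\nu_0+\sum_{j=1}^D\lambda_j(\nu_{t_j}-\nu_0)$$

agrees on $\mathcal S$ with a fixed mixture $\nu$ of norm $1+O(\rho^2)$. It satisfies $\nu[1]=1$ and $\nu[\ell_i]=0=\ell_i(0)$ for $i\ge1$. These functions span $\mathcal P_p$. On $\mathcal S$, all the selectors used choose points of $B$. ∎

Every score in this construction has Lebesgue-null level sets. Indeed, if $A_j$ is nonempty, then $\Gamma_j$ is a nonconstant polynomial on $|v|\le2$, since it is at least $2$ on $|v|=2$. The operation $s\mapsto s^A$ preserves the property.

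### A.5. Proof of Theorem 4

Call a change of weights from $w$ to $w'$ *negligible* if

$$\sup_{f\in\mathcal F}E\Big(\sum_i|w_i-w_i'|\Big)^2=O(n^{-2}).$$

The class $\mathcal M$ is uniformly bounded on $Q$. Hence such a change alters the root risk by $O(n^{-1})=o(\sqrt{\mathcal R_n^*})$.

**Step 1: the weights.** Take $h$ from (2) and write $K_h(t)=h^{-d}K(t/h)$. Put

$$r=hn^{-\gamma},\qquad\rho=hn^{-2\gamma},\qquad q=n^{-\gamma},$$

with $\gamma>0$ so small that $nq\rho^d\ge n^\gamma$ for large $n$.

If $\beta>2$, let $\nu$ be the mixture of Theorem 3 for $B(0,r)$. If $\beta\le2$, let it be the convex mixture $\nu_0$ of A.4, built with degree two and scaled to this ball. In both cases $\|\nu\|\to1$. Let $\nu^t$ be its translate, with scores $s_\omega(\cdot-t)$. For large $n$, $B(t,r)\subset Q$ whenever $K_h(t)\neq0$.

Keep each observation independently with probability $q$, as in bagging of nearest neighbours (Biau, Cérou and Guyader, 2010). Let $\mathcal E$ be the event that the kept points are $\rho$-dense in $Q$. Partitioning $Q$ into cubes of diameter comparable to, and at most, $\rho$ gives

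$$\Pr(\mathcal E^c)\le C\rho^{-d}\exp(-cn^\gamma).$$

Apply $1_{\mathcal E}\int K_h(t)\nu^t\,dt$ to the kept observations and average over the thinning. This defines weights $w_i$.

**Step 2: bias.** Write $m=P+e$. On $\mathcal E$ we have $\nu^t[P]=P(t)$, exactly if $\beta>2$ and up to $O(e^{-cn^\gamma})$ otherwise, by (8). Also $|\nu^t[e]|\le\|\nu\|L(|t|+r)^\beta$. Since $\int K_hP=m(0)$ and $r=o(h)$,

$$\Big|\sum w_im(X_i)-m(0)\Big|\le\{1+o(1)\}L\kappa_1h^\beta+C\Pr(\mathcal E^c\mid X_1,\dots,X_n). \tag{9}$$

**Step 3: variance.** For $u\in B(t,r)$ define

$$D_{t,\omega}(u)=\{u'\in B(t,r):s_\omega(u'-t)<s_\omega(u-t)\},\qquad F_{t,\omega}(u)=\int_{D_{t,\omega}(u)}f .$$

Let $N_{t,\omega}$ count the points among $X_2,\dots,X_n$ that lie in $D_{t,\omega}(X_1)$. For $X_1$ to be selected on $\mathcal E$, it must lie in $B(t,r)$ and be kept, and all these points must be discarded. Thus

$$|w_1|\le q\iint_{|X_1-t|\le r}|K_h(t)|(1-q)^{N_{t,\omega}}\,dt\,d|\nu|(\omega).$$

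Condition on $X_1$. Consider two such sets, with probabilities $F,F'$, counts $N,N'$ and intersection probability $F''\le(F+F')/2$. With $\lambda=(n-1)q(1-q/2)$,

$$E(1-q)^{N+N'}=(1-qF-qF'+q^2F'')^{n-1}\le e^{-\lambda(F+F')}.$$

Consequently $E\sum w_i^2\le nq^2\lambda^{-2}\int\Psi^2f$, where

$$\Psi(u)=\iint_{|u-t|\le r}|K_h(t)|\,\lambda e^{-\lambda F_{t,\omega}(u)}\,dt\,d|\nu|(\omega).$$

If the level sets of a score $s$ are null for a finite measure $\mu$, the probability integral transform gives

$$\int\lambda\exp[-\lambda\mu\{s<s(u)\}]\,d\mu(u)\le1. \tag{10}$$

We use this twice. Put $K^{(j)}(u)=\sup_{|t-u|\le jr}|K_h(t)|$. First, use $f\ge a$, substitute $v=u-t$, and apply (10) with $\mu$ equal to $a$ times Lebesgue measure on $B(0,r)$. This gives $\Psi\le\|\nu\|K^{(1)}/a$. Second, apply (10) with $d\mu=f\,du$ on $B(t,r)$. This gives $\int\Psi K^{(1)}f\le\|\nu\|\int|K_h|K^{(2)}$.

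Since $K$ is Lipschitz, $r=o(h)$ and $nq^2\lambda^{-2}\sim1/n$, we obtain

$$E\sum w_i^2\le\{1+o(1)\}\frac{\kappa_2}{nah^d}. \tag{11}$$

By (9) and (11), the risk is at most $\{1+o(1)\}\mathcal R_n^*$.

**Step 4: passage to a finite fixed combination.** First we make the thinning depend on location only. Partition $\mathbb R^d$ into cubes of volume $n^{-4}$ and keep each independently with probability $q$. Replace every translated score $s$ by $\arctan s$ on kept cubes and by $2$ elsewhere, and drop the factor $1_{\mathcal E}$. Two observations share a cube with probability at most $bn^{-2}$, and all weights have bounded absolute sum. The change is therefore negligible. We now have a mixture of norm $\|\nu\|\int|K|$, which is convex if $\beta\le2$.

Next replace its normalized positive and negative parts by averages of $n^6$ independent draws, keeping their masses. For a given design, Hoeffding's inequality shows that all $n$ weights of both parts change by at most $n^{-2}$, except with probability at most $4ne^{-2n^2}$. By Fubini's theorem, for some draw the exceptional designs have Lebesgue measure at most $4ne^{-2n^2}$ in $Q^n$. Their probability is at most $4nb^ne^{-2n^2}$ under every $f\in\mathcal F$. Fix that draw. The change is again negligible.

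Finally replace each of the finitely many scores $s$ by the kernel $\exp(-\lambda'\arctan s)$. For fixed $n$, the weights converge boundedly on $Q^n$ as $\lambda'\to\infty$. The joint density is at most $b^n$, so a sufficiently large $\lambda'$ makes this change negligible too. Theorem 1 supplies the matching lower bound. ∎

### A.6. Proof of Theorem 5

**Lower bound.** Let a convex combination $T$ with symmetric kernels have risk $\delta^2$. By Theorem 1, $\delta\ge cn^{-1/2}$. We may assume that $\delta$ is below a small constant.

Draw a kernel $k$, with centre $t$, according to the coefficients of $T$. Draw independent standard exponential variables $\zeta_i$, and let $I$ minimize $\zeta_i/k(X_i)$. Put $Z=X_I$. On the event $\mathcal N$ that all $k(X_i)$ vanish, put $Z=t$ instead. Then $ET=E[m(Z);\mathcal N^c]$. The choices $m=H$, $m=Hu_l$ and $m=L|u|^\beta$ show that, for every $f\in\mathcal F$,

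$$\Pr(\mathcal N)+|EZ|+E|Z|^\beta\le C\delta. \tag{12}$$

Take $r=C_1\delta^{1/\beta}$, with $C_1$ so large that $\Pr(|Z|>r)\le1/8$. Let $\phi_l(u)$ be $u_l/r$ truncated to $[-1,1]$. For $|\eta|\le\eta_0=\min(1-a,b-1,1/2)$, the density $1+\eta\phi_l$ belongs to $\mathcal F$. Let $\chi_l(\eta)$ be the mean of the $l$th coordinate of $Z$ under this density. It is a polynomial in $\eta$, with

$$\chi_l'(0)=\sum_iE_0[Z_l\phi_l(X_i)],$$

where $E_0$ refers to the uniform design.

Condition on $k$ and put $U=Z-t$. Reflecting one observation through $t$, when it lies in $\{k>0\}$, preserves its uniform law and leaves $I$ unchanged. Hence $U$ is symmetric, and $E_0[U_l\phi_l(X_i);I=j]=0$ for $j\ne i$. Also $E_0[t_l\phi_l(X_i)]=0$. Therefore

$$\chi_l'(0)=E_0[U_l\phi_l(t+U)]=\tfrac12E_0\big[U_l\{\phi_l(t+U)-\phi_l(t-U)\}\big].$$

The last integrand is nonnegative, and it equals $2U_l^2/r$ when both $|t+U|\le r$ and $|t-U|\le r$. By symmetry, these two inequalities hold together with probability at least $3/4$. For small $c_1$, a union bound over the observations and (12) give $\Pr_0(|U|\le c_1n^{-1/d})\le1/4$. Thus

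$$\sum_l\chi_l'(0)\ge cn^{-2/d}\delta^{-1/\beta}. \tag{13}$$

To bound the derivative from above, let $\eta$ be complex with $|\eta|\le1$. Let $\mu_\eta$ be the product of $(1+\eta\phi_l)\,du$ on $Q$ and the exponential law. Since $\phi_l$ has mean zero, every measurable set $D$ satisfies

$$|\mu_\eta(D)|=\Big|\mu_0(D)-\eta\int_{D^c}\phi_l\,d\mu_0\Big|\le1 .$$

Given $k$, the contribution to $\chi_l(\eta)$ is

$$n\int_{k(u)>0}u_l\,\mu_\eta(D_{u,\zeta})^{n-1}\,d\mu_\eta(u,\zeta)+t_l\,\mu_\eta\{k=0\}^n,$$

where $D_{u,\zeta}$ is the set of pairs whose ratio exceeds $\zeta/k(u)$. Hence $|\chi_l|\le2n$ on the unit disc, and its Taylor coefficients are at most $2n$ in modulus.

Truncating at degree $N=\lceil3\log_2n\rceil$ changes $\chi_l$ by at most $2n^{-2}$ on $[-\eta_0,\eta_0]$. Bernstein's inequality states that a polynomial of degree $N$ has derivative at zero at most $N/\eta_0$ times its supremum norm on this interval. With (12) it gives $|\chi_l'(0)|\le C\delta\log n$. Comparing with (13),

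$$\delta^2\ge c\,(n^{-2/d}/\log n)^{2\beta/(\beta+1)}. \tag{14}$$

**Upper bound.** Put $\epsilon=n^{-1/d}(\log n)^2$ and now let $r=\epsilon\log n$. Let $\varphi$ be the $N(0,\epsilon^2I_d)$ density and $\hat f(t)=n^{-1}\sum\varphi(X_i-t)$. For a bandwidth $h\asymp n^{-\alpha}$ with $0<\alpha<1/d$, use the convex weights

$$w_i=\int K_h(t)\,\frac{\varphi(X_i-t)}{n\hat f(t)}\,dt .$$

Bernstein's exponential inequality gives

$$\Pr\{\hat f(t)<E\hat f(t)-(\log n)^{-1/4}\}\le\exp\{-c(\log n)^{3/2}\}.$$

The function $\hat f$ has Lipschitz constant at most $C\epsilon^{-d-1}$. A grid of polynomial size therefore shows that $\hat f\ge\{1-o(1)\}a$ on $B(0,1/8)$ with probability $1-O(n^{-2})$, uniformly over $\mathcal F$. We work on this event.

In the fit centred at $t$, the points with $|X_i-t|>r$ have total weight smaller than every power of $n$. The remainder $e$ thus contributes bias at most $\{1+o(1)\}L\kappa_1h^\beta$. For the linear term, integration by parts gives

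$$\sum w_iX_i=\int K_h(t)\{t+\epsilon^2\nabla\log\hat f(t)\}\,dt=-\epsilon^2\int\nabla K_h\,\log\hat f .$$

This is $O(\epsilon^2h^{-1}\log n)$, because $a/2\le\hat f\le C\epsilon^{-d}$.

For the variance, note that $w_i\le\{1+o(1)\}(K_h*\varphi)(X_i)/(na)$. Also $(K_h*\varphi)(u)\le K_h(t)+Crh^{-d-1}$ for $|u-t|\le r$. Inserting these bounds for one factor of $w_i^2$ gives $\sum w_i^2\le\{1+o(1)\}\kappa_2/(nah^d)$.

Truncating the Gaussian kernels at radius $r$ is negligible and makes them vanish outside $Q$. Sampling the centres as in Step 4 of A.5 then gives a finite convex combination with symmetric kernels. Its risk is at most

$$\{1+o(1)\}\left[\Big(L\kappa_1h^\beta+\frac{C\epsilon^2\log n}{h}\Big)^2+\frac{\sigma^2\kappa_2}{nah^d}\right].$$

The condition $d<d_*$ is equivalent to $2/d>(\beta+1)/(2\beta+d)$. In that case the bandwidth (2) gives risk $\{1+o(1)\}\mathcal R_n^*$, matching Theorem 1. If $d\ge d_*$, take $h=n^{-2/\{d(\beta+1)\}}$. The variance is then $O(h^{2\beta})$, and the risk matches (14) up to a power of $\log n$. ∎

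## References

[1] Abadie, A. and Imbens, G.W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, Vol. 74, 235–267.

[2] Biau, G., Cérou, F. and Guyader, A. (2010). On the rate of convergence of the bagged nearest neighbor estimate. *Journal of Machine Learning Research*, Vol. 11, 687–712.

[3] Block, H.D. and Marschak, J. (1960). Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 97–132. Stanford University Press.

[4] Cattaneo, M.D., Klusowski, J.M. and Underwood, W.G. (2025). Inference with Mondrian random forests. arXiv:2310.09702.

[5] Choi, E. and Hall, P. (1998). On bias reduction in local linear smoothing. *Biometrika*, Vol. 85, 333–345.

[6] Choi, E., Hall, P. and Rousson, V. (2000). Data sharpening methods for bias reduction in nonparametric regression. *The Annals of Statistics*, Vol. 28, 1339–1355.

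[7] Dogan, S. and Yildiz, K. (2023). Every choice function is pro-con rationalizable. *Operations Research*, Vol. 71, 1857–1870.

[8] Fan, J. (1992). Design-adaptive nonparametric regression. *Journal of the American Statistical Association*, Vol. 87, 998–1004.

[9] Gasser, T. and Müller, H.G. (1984). Estimating regression functions and their derivatives by the kernel method. *Scandinavian Journal of Statistics*, Vol. 11, 171–185.

[10] Hall, P., Wolff, R.C.L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. *Journal of the American Statistical Association*, Vol. 94, 154–163.

[11] Jones, M.C., Davies, S.J. and Park, B.U. (1994). Versions of kernel-type regression estimators. *Journal of the American Statistical Association*, Vol. 89, 825–832.

[12] Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *The Annals of Statistics*, Vol. 48, 2253–2276.

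[13] Mun, J. and Kim, C. (2006). On convex combination of local constant regression. *The Korean Communications in Statistics*, Vol. 13, 379–387.

[14] Rogers, C.A. (1950). A note on coverings and packings. *Journal of the London Mathematical Society*, Vol. 25, 327–331.

[15] Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *The Annals of Statistics*, Vol. 6, 1122–1137.

[16] Sibson, R. (1980). A vector identity for the Dirichlet tessellation. *Mathematical Proceedings of the Cambridge Philosophical Society*, Vol. 87, 151–155.
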